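# A critical tuning parameter for power divergence canonical analysis with normal predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power divergence canonical analysis (PDCA) finds relationships between random vectors by maximizing a density power divergence, with tuning parameter $\alpha>0$, between the joint density of their projections and the product of the marginals. This divergence does not obey the data processing inequality, so mixing independent noise into a variate may raise the index. We study this effect at the population level for two sets, one of which is normal, and find the critical value $\alpha^*=2\sqrt2/3$. If the sets are dependent and their joint density is at most five times the product of the marginals, the maximizing direction of the normal set lies in the central subspace whenever $\alpha\le\alpha^*$. For every larger $\alpha$, this can fail under arbitrarily weak dependence. In single-index regression with normal predictors and normal errors, the true direction is a strict local maximizer for every nonconstant measurable link and every noise level if and only if $\alpha\le\alpha^*$. For every $\alpha>0$, counterexamples show that the first result needs some bound on the density ratio, and that it extends neither to three sets nor to coefficient matrices.

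*AMS subject classifications:* 62H20, 62B10, 26D10

*Keywords:* Density power divergence; Dimension reduction; Fisher consistency; Opial inequality; Ornstein–Uhlenbeck semigroup

## 1. Introduction

The canonical correlation analysis (CCA) of Hotelling [8] has an elementary property: a variate cannot be improved by mixing it with a variable that is independent of everything else. Any index that replaces correlation needs this property if its maximizers are to be read as the true relationships.

For indices built from $f$-divergences, the property follows from the data processing inequality. This covers the Kullback–Leibler (KL) methods of Yin [17] and Yin and Cook [18], the Hellinger method of Hong et al. [7] and, after a monotone transformation, the Rényi method of Iaci and Sriram [10]. Sheng and Yin [15] proved that distance covariance identifies a single-index direction under an independence condition that holds for normal predictors.

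To resist outliers, Iaci and Sriram [9] based their Power Divergence Canonical Analysis (PDCA) on the density power divergence of Basu et al. [1]. They showed that the estimated coefficient vectors converge to the population maximizers, and that these agree with CCA for two jointly normal sets. For nonlinear relationships, agreement with the vectors that generate the data rests on simulations. The case $\alpha=1$, known as quadratic mutual information, is also used for dimension reduction by Tangkaratt et al. [16]. More recently, Pyne [14] studied robustness and testing for a class of indices containing this family. The usual identification argument is unavailable here: on alphabets with at least three letters, the multiples of KL are the only Bregman divergences that satisfy data processing [11]. We know of no earlier result that identifies the PDCA maximizer in a general nonlinear model for any $\alpha>0$.

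In this article, we ask for which $\alpha$ the PDCA index ignores irrelevant normal variables. In two nonparametric models, the answer is exactly

$$0<\alpha\le\alpha^*=\frac{2\sqrt2}{3}=0.9428\ldots$$

The first model allows any form of dependence with density ratio at most five, and the conclusion concerns global maximizers. The second is single-index regression with normal errors, any link and any noise level, and the conclusion concerns local maximizers. Above $\alpha^*$, the true direction can be a strict local *minimizer*.

The proofs differentiate the index along the Ornstein–Uhlenbeck flow. This is a standard device for $f$-divergences [4, 12], but here the derivative has no evident sign. In the weak-dependence limit, it leads to a weighted inequality of Opial type under a mean-zero constraint. Weighted Opial inequalities with a boundary condition go back to Beesack [2], and the unweighted mean-zero problem on an interval was solved by Denzler [6] and by Brown and Plum [3]. Our main tool is an explicit completion of the square that incorporates the constraint and also handles the nonlinear problem at the critical value.

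Section 2 defines the problem and states the two main theorems. Section 3 gives consequences for practice, Section 4 gives counterexamples, and Section 5 lists what remains open. The theorems are proved in the Appendix.

## 2. Methodology

### 2.1. The index and its target

Fix $\alpha>0$ and put $\beta=1+\alpha$. The density power divergence is

$$D_\alpha(g_2,g_1)=\int\Big[g_1^{\beta}-\frac\beta\alpha\, g_1^\alpha g_2+\frac1\alpha\, g_2^\beta\Big].$$

Let $\mathbf X$ be a nondegenerate normal vector of dimension $p\ge2$. After whitening, $\mathbf X\sim N_p(\mathbf 0,\mathbf I)$, and the PDCA constraint is $\|\mathbf a\|=1$. Fix a variate $V=\mathbf b^T\mathbf Y$ of the second set that is not independent of $\mathbf X$. We assume that $V$ has a density $q$ with respect to Lebesgue or counting measure, written $dy$, and that $\int q^\beta dy<\infty$. With $\gamma$ the standard normal density, the index of [9] is

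$$\mathcal R_\alpha(\mathbf a)=D_\alpha\big(f_{(\mathbf a^T\mathbf X,V)},\,\gamma\otimes q\big).$$

Rescaling $V$ only multiplies the index by a constant.

The *central subspace* $\mathcal S$ is the smallest subspace such that

$$V\text{ is independent of }\mathbf X\text{ given the projection of }\mathbf X\text{ onto }\mathcal S. \tag{1}$$

It exists for normal $\mathbf X$; see [5]. We call PDCA *Fisher consistent* if every unit vector outside $\mathcal S$ has a strictly smaller index than some unit vector in $\mathcal S$. For a single-index law, $\mathcal S=\operatorname{span}(\mathbf a_0)$, this means that $\pm\mathbf a_0$ are the only maximizers. The *density ratio* of the law is $f_{(\mathbf X,V)}/(f_{\mathbf X}\,q)$.

### 2.2. Mixing a variate with noise

Every unit vector can be written as

$$\mathbf a_\rho=\rho\,\mathbf a_0+\sqrt{1-\rho^2}\,\mathbf a_\perp,\qquad 0\le\rho\le1,$$

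with unit vectors $\mathbf a_0\in\mathcal S$ and, if $\rho<1$, $\mathbf a_\perp\perp\mathcal S$. The symbol $\mathbf a_0$ always denotes the vector in $\mathcal S$. The variable $\mathbf a_\perp^T\mathbf X$ is independent of $(\mathbf a_0^T\mathbf X,V)$.

Let $r_0(x,y)$ be the density ratio of $(\mathbf a_0^T\mathbf X,V)$. For $\rho=e^{-t}$, the ratio of $(\mathbf a_\rho^T\mathbf X,V)$ is $r_t(\cdot,y)=P_tr_0(\cdot,y)$, where

$$P_tu(x)=\int u\big(e^{-t}x+\sqrt{1-e^{-2t}}\,z\big)\gamma(z)\,dz$$

is the Ornstein–Uhlenbeck semigroup. Put $\mu(x)=e^{-\beta x^2/2}$ and $\Phi(r)=r^\beta/\beta-r+\alpha/\beta$. Then $\mathcal R_\alpha(\mathbf a_\rho)$ is a positive constant times

$$F(t)=\iint\Phi(r_t(x,y))\,\mu(x)\,q^\beta(y)\,dx\,dy. \tag{2}$$

The semigroup preserves $\gamma$, whereas (2) uses the weight $\mu$. This mismatch is what allows $F$ to increase.

The value of $\alpha^*$ can be anticipated from weak dependence. We have $\Phi(1+\epsilon)=\alpha\epsilon^2/2+O(\epsilon^3)$ and, for smooth bounded $u$ with bounded derivatives,

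$$\frac{d}{dt}\Big|_{t=0}\int(P_tu)^2\mu=-2Q(u),\qquad Q(u)=\int(u'^2-\alpha xuu')\,\mu. \tag{3}$$

In terms of $g=u\sqrt\mu$,

$$Q(u)=\int\Big[g'^2+\Big(\frac{1-\alpha^2}{4}x^2-\frac12\Big)g^2\Big].$$

For $\alpha<1$ this is a harmonic oscillator with eigenvalues $(j+\frac12)\sqrt{1-\alpha^2}-\frac12$, $j\ge0$. The eigenvalue with $j=1$ changes sign at $\alpha^*$. The one with $j=0$ is always negative, so the proofs must use the constraint $\int r_t\gamma\,dx=1$, and they must also control the nonlinearity of $\Phi$.

### 2.3. Fisher consistency under bounded dependence

**Theorem 1** (*Bounded density ratio*). *Assume the setting of Section 2.1.*

(i) *If $\alpha\le\alpha^*$ and the density ratio is at most $5$, then PDCA is Fisher consistent. Moreover, $\rho\mapsto\mathcal R_\alpha(\mathbf a_\rho)$ is either identically zero or strictly increasing on $[0,1]$.*

(ii) *If $\alpha>\alpha^*$, then for every nondegenerate $q$ there are single-index laws, with density ratio arbitrarily close to $1$ in the supremum norm, at which PDCA is not Fisher consistent.*

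Part (i) requires no smoothness and allows $\mathcal S$ to have any dimension. Its proof, in Appendix A.2, applies to any subspace satisfying (1).

### 2.4. Regression with normal errors

Density ratios in additive regression are typically unbounded. Nevertheless, the same critical value appears.

**Theorem 2** (*Arbitrary link*). *Let $V=h(\mathbf a_0^T\mathbf X)+\sigma\varepsilon$, where $\|\mathbf a_0\|=1$, $\sigma>0$, $\varepsilon\sim N(0,1)$ is independent of $\mathbf X\sim N_p(\mathbf 0,\mathbf I)$, and $h$ is measurable and not almost everywhere constant.*

(i) *If $\alpha\le\alpha^*$, then $\mathbf a_0$ is a strict local maximizer of $\mathcal R_\alpha$ for every $h$ and $\sigma$.*

(ii) *If $\alpha\le\alpha^*$, there is $K_\alpha>0$ such that $\pm\mathbf a_0$ are the only global maximizers whenever $\sup|h|\le K_\alpha\sigma$.*

(iii) *If $\alpha>\alpha^*$, there are smooth compactly supported links, with $\sup|h|/\sigma$ arbitrarily small, for which $\mathbf a_0$ is a strict local minimizer.*

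The proof occupies Appendix A.3.

## 3. Dimension reduction and the choice of alpha

The hypothesis of Theorem 1 can be enforced by design. If $V$ takes finitely many values, each with probability at least $1/5$, then its density ratio $P(V=y\mid\mathbf X)/P(V=y)$ is at most $5$. This gives the following.

**Corollary 1.** *Let $\mathbf X$ be normal, and let $V$ have two or more classes with fixed probabilities, each at least $1/5$. PDCA is Fisher consistent for every form of dependence between $V$ and $\mathbf X$ if and only if $\alpha\le\alpha^*$.*

For example, one may slice a continuous response at its quintiles, as in sliced inverse regression [13]. If the sliced response still depends on $\mathbf X$ and $\alpha\le\alpha^*$, every maximizer lies in the central subspace of the original response, however strong the relationship.

Theorem 1 can also be applied to both sets.

**Corollary 2.** *Let $\mathbf X$ and $\mathbf Y$ each be standard normal, with joint density at most five times the product of the marginals, and let $\alpha\le\alpha^*$. Every successive PDCA pair $(\mathbf a,\mathbf b)$ with positive index has $\mathbf a$ in the central subspace of $\mathbf Y$ on $\mathbf X$, and $\mathbf b$ in that of $\mathbf X$ on $\mathbf Y$.*

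Indeed, the bound on the ratio passes to $(\mathbf X,\mathbf b^T\mathbf Y)$ by averaging. If $\mathbf a$ were outside the subspace, its normalized projection would have a larger index. By induction, this projection is still orthogonal to the earlier coefficient vectors. The argument for $\mathbf b$ is the same.

In [9], the tuning parameter is selected from $0.1,0.2,\dots,1.0$. The positive results above hold at the first nine values and fail at the last.

## 4. Counterexamples

The next result shows that no positive tuning parameter removes the need for a bound on the ratio, or the restrictions to two sets and one-dimensional variates. For several sets, the index compares the joint density of all the variates with the product of their marginals. For a matrix $\mathbf A$ with orthonormal columns, a variant mentioned in [9], it uses $\mathbf A^T\mathbf X$ in place of $\mathbf a^T\mathbf X$.

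**Theorem 3.** *Fix any $\alpha>0$ and $0<\epsilon<1$. There are laws, with every set marginally standard normal, that have the following properties.*

(i) *The law of $(\mathbf X,V)$ is single-index with direction $\mathbf a_0$ and has a bounded density ratio, but every maximizer satisfies $|\mathbf a^T\mathbf a_0|<\epsilon$.*

(ii) *For three sets $\mathbf X,V_2,V_3$, the density ratio is within $\epsilon$ of $1$, and $(V_2,V_3)$ depends on $\mathbf X$, through $X_1$ only. The maximizers are exactly the unit vectors that give weight zero to $X_1$.*

(iii) *For $p=3$, the density ratio of $(\mathbf X,V)$ is within $\epsilon$ of $1$ and $\dim\mathcal S=2$, but no orthonormal basis of $\mathcal S$ maximizes the index over $3\times2$ matrices with orthonormal columns.*

In part (ii), the selected variate is pure noise.

Let $M(\alpha)$ be the supremum of the numbers $M$ for which a density ratio at most $M$ guarantees Fisher consistency. Theorems 1 and 3 show that this quantity jumps at the critical value:

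$$5\le M(\alpha)<\infty\quad(0<\alpha\le\alpha^*),\qquad M(\alpha)=1\quad(\alpha>\alpha^*).$$

## 5. Discussion

The tuning parameter of PDCA is usually viewed as a compromise between efficiency and robustness. Our results show that it also affects what is being estimated, with an exact boundary at $2\sqrt2/3$ in the two models of Section 2.

All statements concern the uncontaminated population index with normal predictors. The constant $5$ was chosen to keep the proof checkable by hand, and we have not determined $M(\alpha)$ for $\alpha\le\alpha^*$. We also do not know whether the local maximum in Theorem 2(i) is global for every link and noise level.

## Appendix A

Integrals without a differential are over $\mathbb R$ with respect to Lebesgue measure. We write

$$\lambda=\frac13+\frac\alpha2,\qquad \Lambda=1-\lambda,\qquad c_0=\frac\beta3-\lambda^2=\frac29-\frac{\alpha^2}{4}.$$

Thus $c_0\ge0$ exactly when $\alpha\le\alpha^*$.

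### A.1. Two identities

**Lemma 1.** *Let $r_0\ge0$ be bounded, with $\int r_0\gamma=1$, and let $r_t=P_tr_0$. Then*

$$\int\Phi(r_0)\mu-\int\Phi(r_t)\mu=\alpha\int_0^tJ(r_\tau)\,d\tau,$$

*where*

$$J(r)=\int\big[r^{\alpha-1}r'^2-x(r^\alpha-1)r'\big]\mu=\int\big[r^{\alpha-1}r'^2-(\beta x^2-1)\Phi(r)\big]\mu$$

*is finite at $r=r_\tau$ for every $\tau>0$.*

**Proof.** For $t>0$, $r_t$ is positive and smooth with bounded derivatives, and $\partial_tr_t=r_t''-xr_t'$. Hence the time derivative of $\int\Phi(r_t)\mu$ is $\int(r_t^\alpha-1)(r_t''-xr_t')\mu$. Integration by parts, with $\mu'=-\beta x\mu$, turns this into $-\alpha J(r_t)$ and shows that $J(r_t)$ is finite. Another integration by parts gives the second form of $J$. Finally, $r_t\to r_0$ boundedly and in $L^1(\gamma)$ as $t\downarrow0$. □

**Lemma 2.** *Let $v$ be locally absolutely continuous with $\int v'^2\mu<\infty$, and suppose that $\alpha<1$ or $v(0)=0$. On a closed interval containing the range of $v$, let $A$ be continuous and $s$ continuously differentiable, with $A$ and $s'$ of at most linear growth. Put*

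$$B=\frac{s'+A}{2},\qquad w(x)=v(0)e^{\alpha x^2/2},\qquad Z=v'-\frac{v-w}{x}-xB,$$

$$T_0=\beta v^2-s-2vB,\qquad T_2=\beta s-B^2,$$

*where $A$, $s$ and $B$ are evaluated at $v(x)$. Then*

$$\int(v'^2-xAv')\mu=\int\big[Z^2+T_0+x^2T_2-2w(v-B)+(1-\alpha)w^2\big]\mu. \tag{4}$$

**Proof.** Let $S=(v-w)^2/x+xs$. Since $w'=\alpha xw$, for almost every $x$,

$$\frac{(\mu S)'}{\mu}=\frac{2(v-w)v'}{x}-2\alpha w(v-w)-\frac{(v-w)^2}{x^2}-\beta(v-w)^2+xs'v'+(1-\beta x^2)s.$$

Adding $Z^2$ gives

$$Z^2+\frac{(\mu S)'}{\mu}=v'^2-xAv'-T_0-x^2T_2+2w(v-B)-(1-\alpha)w^2.$$

We multiply by $\mu$ and integrate over each half-line. At the origin, Cauchy–Schwarz gives $(v(x)-v(0))^2=o(|x|)$, so $S\to0$.

At infinity, integration by parts gives $\int_{-R}^R(\beta x^2-1)v^2\mu\le2\int_{-R}^Rxvv'\mu$. By Cauchy–Schwarz, this implies $\int(1+x^2)v^2\mu<\infty$. Also $\int w^2\mu<\infty$. Thus $\mu S$ is integrable on $|x|>1$ and tends to zero along sequences going to $\pm\infty$. Every term of (4) other than $Z^2$ is integrable, and monotone convergence handles $Z^2$. □

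We record three consequences. First, $A=\alpha v$ and $s=v^2/3$ give $B=\lambda v$ and, for $\alpha<1$,

$$Q(v)=\int\big[Z^2+c_0x^2v^2-2\Lambda wv\big]\mu+\sqrt{2\pi(1-\alpha)}\;v(0)^2. \tag{5}$$

Since $w\mu$ is a multiple of $\gamma$, the cross term vanishes when $\int v\gamma=0$.

Second, $A=0$ and $s=\beta v^2/3$ give, for $\alpha<1$,

$$\int v'^2\mu\ge\frac{2\beta^2}{9}\int x^2v^2\mu\qquad\text{if }\int v\gamma=0. \tag{6}$$

Third, take the first choice of $A$ and $s$ with $v=xe^{\lambda x^2/2}$. Then $v^2\mu=x^2e^{-x^2/6}$ and $w=Z=0$, so $Q(v)=c_0\int x^2v^2\mu$ for every $\alpha$. Multiplying $v$ by a sufficiently wide smooth even cutoff shows that

$$\text{if }\alpha>\alpha^*,\text{ there is an odd }u\in C_c^\infty(\mathbb R)\text{ with }Q(u)<0. \tag{7}$$

### A.2. Bounded density ratios

**Lemma 3.** *Let $\alpha\le\alpha^*$. There are $c_1,c_2>0$, depending only on $\alpha$, with the following property. If $r=r_t$ is as in Lemma 1 with $t>0$, and $v=\frac2\beta(r^{\beta/2}-1)$, then $v\le r-1$ and*

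$$J(r)\ge\int(1+x^2)\big[c_1|v|^3-c_2v^4\mathbf 1\{v>4\}\big]\mu.$$

**Proof.** Put $z=r^{\beta/2}=1+\beta v/2$ and $\eta=(1-\alpha)/\beta\in(0,1)$. Then $J(r)=\int(v'^2-xAv')\mu$ with $A=z-z^\eta$. Define functions of $v$ by

$$\kappa=A-\alpha v=1+\eta(z-1)-z^\eta,\qquad \chi=r-1-v=z^{1+\eta}-1-(1+\eta)(z-1),$$

and let $\Theta(v)=\int_0^v\kappa$. Both $\kappa$ and $\chi$ vanish to second order at $v=0$, and

$$\kappa''=\tfrac12\alpha(1-\alpha)z^{\eta-2},\qquad \chi''=\tfrac12(1-\alpha)z^{\eta-1}.$$

Hence $\kappa,\chi\ge0$, and in particular $v\le r-1$.

Apply Lemma 2 with

$$s=\frac{v^2}{3}-\frac23c|v|^3-\Theta,\qquad c=\begin{cases}1/30,&v\ge0,\\ (1-\alpha^2)/8,&v<0.\end{cases}$$

Then $B=\lambda v-cv|v|$, and

$$T_0=\frac83c|v|^3+\Theta,\qquad T_2=c_0v^2+\frac{\alpha c}{3}|v|^3-c^2v^4-\beta\Theta.$$

Also $v-B=\Lambda(r-1)+\Delta$, where $\Delta=cv|v|-\Lambda\chi$. The constraint $\int r\gamma=1$ gives $\int w(r-1)\mu=0$. Minimizing the remaining terms of (4) pointwise in $w$, we obtain

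$$J(r)\ge\int\Big[T_0-\frac{\Delta^2}{1-\alpha}+x^2T_2\Big]\mu.$$

It suffices to bound both $T_0-\Delta^2/(1-\alpha)$ and $T_2$ below by a positive multiple of $|v|^3$ for $v\le4$, and by a negative multiple of $v^4$ for $v>4$. The latter bounds follow from $0\le\Theta\le v^3$ and $0\le\chi\le v^2$.

*Case $0<v\le4$.* Here $\chi\le(1-\alpha)v^2/4$ and $\Lambda\le2/3$, so

$$|\Delta|\le\max\{1/30,\ 2(1-\alpha)/15\}\,v^2.$$

Since $1-\alpha>0.057$, it follows that $\Delta^2/(1-\alpha)\le0.08\,v^3$. On the other hand, $T_0\ge4v^3/45>0.088\,v^3$.

For $T_2$, Bernoulli's inequality gives $z^{2-\eta}\ge1+(1+3\alpha)v/2\ge1+2\alpha v$. Hence $\alpha z^{\eta-2}\le1/(1+2v)$. By Taylor's formula,

$$\beta\Theta\le\Big(c_0+\frac1{36}\Big)v^3I(v),\qquad I(v)=\int_0^1\frac{(1-u)^2}{1+2uv}\,du.$$

The function $I$ is convex, with $I(0)=1/3$ and $I(4)=(81\log9-104)/512<1/6$. Thus $I(v)\le1/3-v/24$, and

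$$\frac{T_2}{v^3}\ge c_0\Big(\frac1v-\frac13+\frac v{24}\Big)+\frac\alpha{90}-\frac1{108}+\Big(\frac1{864}-\frac1{900}\Big)v\ge\frac{c_0}{12}+\frac\alpha{90}-\frac1{108}.$$

The last expression is concave in $\alpha$ and positive at both $0$ and $\alpha^*$.

*Case $-2/\beta\le v<0$.* Both $\kappa$ and $\chi$ are power series in $1-z$ with nonnegative coefficients, starting at order two. Therefore $\chi/v^2$ and $|\Theta|/|v|^3$ are largest at $z=0$, where they equal $2c$ and $\alpha c$. It follows that

$$-c|v|^3\le\Theta\le0,\qquad |\Delta|\le\tfrac73cv^2.$$

Put $m=c|v|$, so that $m\le(1-\alpha)/4$. Then

$$T_0-\frac{\Delta^2}{1-\alpha}\ge\Big(\frac53-\frac{49}{36}\Big)c|v|^3,\qquad T_2\ge v^2\Big(c_0+\frac{\alpha m}{3}-m^2\Big)\ge\frac{c|v|^3}{24}.$$

The last step uses $\alpha/3-m\ge1/24$ if $\alpha\ge1/2$, and $c_0-m^2\ge2/9-1/8\ge m/24$ otherwise. □

**Proof of Theorem 1.** (i) The ratio $r_0$ is an average of the density ratio of $(\mathbf X,V)$. Hence $r_t\le5$ for all $t$, and $v\le4$ in Lemma 3.

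If $r_0=1$ almost everywhere, the index vanishes for every $\rho$. Otherwise, since $P_t$ is injective on $L^2(\gamma)$, we have $r_t(\cdot,y)\not\equiv1$ for all $t$ on a set of $y$ of positive probability. Lemmas 1 and 3 then show that $F$ is strictly decreasing. It is also positive, and the index vanishes at $\rho=0$.

Thus a unit vector outside $\mathcal S$ either has a smaller index than the corresponding $\mathbf a_0$ or has index zero. By (1) and the Cramér–Wold theorem, some unit vector of $\mathcal S$ has positive index. This proves Fisher consistency.

(ii) Take $u$ from (7) and a bounded $g$ with $\int gq\,dy=0$ and $\int g^2q^\beta dy>0$. For small $\delta>0$, the function $1+\delta u(\mathbf a_0^T\mathbf x)g(y)$ is a density ratio with the required marginals. For this law,

$$F(t)=\frac{\alpha\delta^2}{2}\int g^2q^\beta dy\int(P_tu)^2\mu+O(\delta^3).$$

By (3), we can fix $t>0$ with $\int(P_tu)^2\mu>\int u^2\mu$. Then $F(t)>F(0)$ for all small $\delta$. □

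### A.3. Normal errors

By rescaling, assume $\sigma=1$. Let $U=\mathbf a_0^T\mathbf X$, so that $q(y)=\mathrm E\,\gamma(y-h(U))$. Define

$$n_\beta=\int\gamma^\beta,\qquad \ell(\theta)=\frac1{n_\beta}\int\gamma(y-\theta)q^\alpha(y)\,dy,\qquad \psi=-\frac\beta\alpha\,\ell'.$$

The local behavior of the index will be governed by

$$Q_\psi(h)=\int\big[h'^2-\alpha x\,\psi(h)\,h'\big]\mu.$$

**Lemma 4.** *Let $\alpha<1$. Then $\ell'$ is bounded, $\mathrm E\,\ell'(h(U))=0$, and $-\alpha/\beta\le\ell''\le0.42$. If also $\alpha\ge8/9$, then $-3/5\le\psi'\le1$.*

**Proof.** Put $\tilde q=\sqrt{2\pi}\,q\in(0,1]$, so that $\ell=\sqrt\beta\,\gamma*\tilde q^\alpha$. The ratio $L=q/\gamma$ is a mixture of exponential functions and hence log-convex. Thus $m=-\log\tilde q$ satisfies $m\ge0$ and $m''\le1$, which together imply $m'^2\le2m$. Consequently,

$$|(\tilde q^\alpha)'|\le\alpha\sqrt{2m}\,e^{-\alpha m}\le\sqrt{\alpha/e}.$$

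So $\ell'$ is bounded, and $n_\beta\,\mathrm E\,\ell'(h(U))=\int q\,(q^\alpha)'=0$.

By translation, it suffices to prove the lower bound on $\ell''$ at $\theta=0$. Since $(\gamma^\beta)''=\beta^2(y^2-1/\beta)\gamma^\beta$,

$$-n_\beta\ell''(0)=\int(1-y^2)\gamma^\beta L^\alpha=\frac\alpha\beta\int\gamma q^\alpha-\frac1{\beta^2}\int\gamma^\beta(L^\alpha)''\le\frac\alpha\beta\,n_\beta.$$

Here $L^\alpha$ is convex, and $\int\gamma q^\alpha\le\|\gamma\|_\beta\|q\|_\beta^\alpha\le n_\beta$ by the inequalities of Hölder and Minkowski.

For $\alpha\le1/2$, the derivative bound gives

$$\ell''\le\sqrt\beta\,\|\gamma'\|_1\sqrt{\alpha/e}=\sqrt{2\alpha\beta/(\pi e)}<0.42.$$

For $\alpha\ge1/2$, use $0\le\tilde q^\alpha-\tilde q\le\epsilon_\alpha$, where $\epsilon_\alpha=\max_{0\le u\le1}(u^\alpha-u)$. The function $\gamma*\tilde q$ is a mixture of translates of $2^{-1/2}e^{-\theta^2/4}$, whose second derivative is at most $2^{-1/2}e^{-3/2}<0.158$. Also $\int(\gamma'')_+=2\gamma(1)<0.484$. Hence

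$$\ell''\le\sqrt2\,(0.158+0.484\,\epsilon_\alpha).$$

Now $\epsilon_\alpha$ decreases in $\alpha$, with $\epsilon_{1/2}=1/4$ and $\epsilon_{8/9}=(8/9)^8/9<0.044$. Thus $\ell''<0.40$ for $\alpha\ge1/2$, and $\ell''<0.26<\frac35\cdot\frac\alpha\beta$ for $\alpha\ge8/9$. □

The next lemma controls a nonlinearity through bounds on its slope and its primitive, a device familiar from absolute stability theory [19].

**Lemma 5.** *Let $8/9\le\alpha\le\alpha^*$, and let $\psi$ be a bounded $C^1$ function with $-3/5\le\psi'\le1$. If $h$ is locally absolutely continuous, $0<\int h'^2\mu<\infty$ and $\int\psi(h)\gamma=0$, then $Q_\psi(h)>0$.*

**Proof.** Put $H=h-h(0)$, $\psi_0=\psi(h(0))$ and $v=H+\psi_0$. Define

$$D(u)=u+\psi_0-\psi(h(0)+u),\qquad W(u)=\int_0^uD.$$

We have $D(0)=0$ and $0\le D'\le8/5$. Comparing derivatives on each side of zero gives

$$W(u)\ge\tfrac5{16}D(u)^2,\qquad uD(u)-W(u)\ge\tfrac5{16}D(u)^2. \tag{8}$$

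From now on, $D$ and $W$ are evaluated at $H(x)$. Since $\psi(h)=v-D$,

$$Q_\psi(h)=Q(v)+\alpha\int xDH'\mu,\qquad \int v\gamma=\int D\gamma.$$

Let $E=e^{\alpha x^2/2}$ and $k=(2-x^2)_+/6$. In (5), $w=\psi_0E$ and

$$xZ=xH'-(1+\lambda x^2)H-\psi_0(1+\lambda x^2-E).$$

Write $Z^2=(Z+xkD)^2-2kD\cdot xZ-x^2k^2D^2$, and drop the term $c_0x^2v^2\ge0$. The terms containing $DH'$ add up to

$$\int(\alpha-2k)xDH'\mu=\int GW\mu,\qquad G=(\alpha-2k)(\beta x^2-1)+2xk'.$$

With $N=\Lambda E-k(1+\lambda x^2-E)$, we obtain

$$\begin{aligned}Q_\psi(h)\ge{}&\int\big[(Z+xkD)^2+GW+2k(1+\lambda x^2)HD-x^2k^2D^2-2\psi_0ND\big]\mu\\&+\sqrt{2\pi(1-\alpha)}\,\psi_0^2.\end{aligned} \tag{9}$$

Put $G_j=G+2jk(1+\lambda x^2)$ for $j=1,2$, and note that $\alpha\beta>5/3$. For $x^2<2$,

$$G_1=\tfrac43-\alpha+\big(\alpha\beta-\tfrac43\big)x^2-\big(\tfrac29+\tfrac\alpha6\big)x^2(2-x^2)\ge\tfrac{10}9-\tfrac76\alpha>0,$$

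$$G_2=2-\alpha+\big(\alpha\beta-\tfrac53\big)x^2-\tfrac19x^2(2-x^2)\ge\tfrac{17}9-\alpha>0.946.$$

For $x^2>2$, we have $G_1=G_2=\alpha(\beta x^2-1)\ge7x^2/6$. By (8),

$$GW+2k(1+\lambda x^2)HD=G_1W+2k(1+\lambda x^2)(HD-W)\ge\tfrac5{16}G_2D^2.$$

Let $C(x)=\frac5{16}G_2-x^2k^2$. Since $x^2k^2\le8/243$, we have $C\ge0.26$ for $x^2<2$ and $C\ge0.36\,x^2$ for $x^2>2$. Hence $\int1/C<15$.

On $x^2\le2$ we have $0\le1+\lambda x^2-E\le x^2/3$. The lower bound follows from concavity in $x^2$ and $e^\alpha<5/3+\alpha$. Since $kx^2/3\le1/18<\Lambda$, it follows that $0\le N\le\Lambda E$ everywhere. As $E^2\mu\le1$, this gives $\int N^2\mu/C\le15\Lambda^2$.

Completing the square in $D$ in (9) yields

$$Q_\psi(h)\ge\int\Big[(Z+xkD)^2+C\Big(D-\frac{\psi_0N}{C}\Big)^2\Big]\mu+\Big[\sqrt{2\pi(1-\alpha)}-15\Lambda^2\Big]\psi_0^2.$$

The last bracket is concave in $\alpha$. It exceeds $0.09$ at $8/9$ and $0.02$ at $\alpha^*$, so it is positive throughout.

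Suppose that $Q_\psi(h)=0$. Then $\psi_0=0$, $D=0$ and $Z=0$. Thus $v$ is a multiple of $xe^{\lambda x^2/2}$ on each half-line. But $v=\psi(h)$ is bounded, so $v=0$ and $h$ is constant, a contradiction. □

**Proof of Theorem 2.** Let $f_t=q\,r_t$ be the conditional density of $V$ given $\mathbf a_\rho^T\mathbf X=x$. Thus $f_0(x,y)=\gamma(y-h(x))$ and $f_t,q\le1$. Applying Lemma 1 for each $y$ and integrating against $q^\beta$ gives

$$F(0)-F(t)=\alpha\int_0^t\big[J_1(\tau)-J_2(\tau)\big]d\tau, \tag{10}$$

where

$$J_1(t)=\frac4{\beta^2}\iint\big(\partial_xf_t^{\beta/2}\big)^2\mu\,dx\,dy,\qquad J_2(t)=\iint\Big[\frac{f_t^\beta}{\beta}-f_tq^\alpha\Big](\beta x^2-1)\mu\,dx\,dy.$$

We used $\int(\beta x^2-1)\mu=0$. The interchanges of integration are valid because the first integrand is nonnegative and the second is absolutely integrable, uniformly in $t$.

As $t\downarrow0$, $f_t\to f_0$ in $L^1(\gamma\,dx\,dy)$. Since $\int f_0^\beta dy$ does not depend on $x$,

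$$J_2(t)\to-n_\beta\int\ell(h)(\beta x^2-1)\mu. \tag{11}$$

If $h$ is locally absolutely continuous with $\int h'^2\mu<\infty$, this limit equals $(n_\beta\alpha/\beta)\int x\psi(h)h'\mu$.

(i) The index depends on $\mathbf a$ only through $|\mathbf a^T\mathbf a_0|$. By (10), it therefore suffices to show that $\liminf_{t\downarrow0}[J_1(t)-J_2(t)]>0$. This is clear if $J_1(t)\to\infty$, so assume otherwise.

Let $\Gamma(\theta)=\frac2\beta\gamma(\cdot-\theta)^{\beta/2}\in L^2(dy)$. Since $(f_t^{\beta/2}-f_0^{\beta/2})^2\le\beta|f_t-f_0|$, we have $\frac2\beta f_t^{\beta/2}\to\Gamma(h)$ in $L^2(\mu\,dx\,dy)$. By weak lower semicontinuity, $x\mapsto\Gamma(h(x))$ has a weak derivative, and

$$\int\|\partial_x\Gamma(h)\|^2\mu\le\liminf_{t\downarrow0}J_1(t)<\infty.$$

A direct calculation gives

$$\|\Gamma(\theta)-\Gamma(\theta')\|^2=\frac{8n_\beta}{\beta^2}\Big(1-e^{-\beta(\theta-\theta')^2/8}\Big).$$

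This is small only when $\theta-\theta'$ is small, and it is then asymptotic to $(n_\beta/\beta)(\theta-\theta')^2$. Hence $h$ has a locally absolutely continuous version with $(n_\beta/\beta)h'^2=\|\partial_x\Gamma(h)\|^2$. Together with (11),

$$\liminf_{t\downarrow0}\big[J_1(t)-J_2(t)\big]\ge\frac{n_\beta}{\beta}\,Q_\psi(h).$$

For $8/9\le\alpha\le\alpha^*$, Lemmas 4 and 5 give $Q_\psi(h)>0$. For $\alpha\le8/9$, Lemma 4 gives $|\ell''|\le8/17$. Cauchy–Schwarz and (6), applied to the mean-zero function $\ell'(h)$, then give

$$\Big|\beta\int x\,\ell'(h)h'\mu\Big|\le\frac{3}{\sqrt2}\cdot\frac8{17}\int h'^2\mu<\int h'^2\mu.$$

So $Q_\psi(h)>0$ in this case too.

(ii) Let $|h|\le K\le1$. Fix $t>0$ and $x$, and regard the function $v$ of Lemma 3 as a function of $y$. Both $f_t$ and $q$ are mixtures of $\gamma(\cdot-\theta)$ with $|\theta|\le K$. Their logarithmic derivatives therefore lie within $K$ of $-y$, and $|\log r_t(x,0)|\le K^2/2$. With $C$ denoting absolute constants,

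$$|\partial_yv|\le2K(1+|v|),\qquad |v|\le CK\ \text{ for }|y|\le2.$$

Let $\zeta(y)$ be $y$ truncated to $[-2,2]$. Then $-(\zeta q^\beta)'\ge2q^\beta$ for $|y|>2$, and $-(\zeta q^\beta)'\ge-2q^\beta$ for $|y|<2$. Multiply by $v^4$ and integrate by parts, which is valid because $v$ grows at most exponentially. This gives

$$\int v^4q^\beta dy\le2\int_{-2}^2v^4q^\beta dy+4\int|v|^3|\partial_yv|\,q^\beta dy\le CK\int|v|^3q^\beta dy+8K\int v^4q^\beta dy.$$

If $K$ is small enough, depending only on $\alpha$, then $c_2\int v^4q^\beta dy\le\frac12c_1\int|v|^3q^\beta dy$ for all $x$ and $t$. Since $h$ is nonconstant, $r_t\not\equiv1$. Lemma 3 now gives $J_1(t)-J_2(t)>0$ for every $t>0$. So $F$ is strictly decreasing, and $\pm\mathbf a_0$ are the only maximizers.

(iii) Take $h=\delta u$ with $u$ from (7). Then $\partial_xf_t=e^{-t}P_t(\partial_xf_0)$. For a constant $C$ independent of $t$, it follows that $|\partial_xf_t|\le C(1+|y|)f_t$, and also $f_t\le Ce^{-y^2/4}$. Dominated convergence and (11) give

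$$J_1(t)-J_2(t)\to\frac{n_\beta}{\beta}\,Q_\psi(h)\qquad(t\downarrow0).$$

Since $u$ is odd, $q$ is symmetric and $\psi(0)=0$. As $\delta\to0$, $q^\alpha\to\gamma^\alpha$ uniformly, so $\ell''$ converges uniformly to the second derivative of $e^{-\alpha\theta^2/(2\beta)}$. Hence $\psi(h)=\delta u+o(\delta)$ uniformly, and

$$Q_\psi(h)=\delta^2Q(u)+o(\delta^2)<0$$

for small $\delta$. By (10), $F(t)>F(0)$ for all small $t>0$. □

### A.4. The counterexamples

**Proof of Theorem 3.** (i) Let $\xi$ be uniform on $[L,2L]$, with density $g$. Let $g_\rho$ be the density of $\rho\xi+\sqrt{1-\rho^2}\,\xi'$, where $\xi'$ is an independent standard normal variable. Then

$$\alpha D_\alpha(g_\rho,\gamma)-\alpha\int\gamma^\beta=\int g_\rho^\beta-\beta\int g_\rho\gamma^\alpha.$$

For $\rho\ge\epsilon$, the right side is at most $(\epsilon L)^{-\alpha}$, because $g_\rho\le1/(\rho L)$.

For $\rho=L^{-1/2}$, the density $g_\rho$ gives mass at least $1/2$ to an interval of length $\sqrt L+2$. Hölder's inequality gives $\int g_\rho^\beta\ge2^{-\beta}(\sqrt L+2)^{-\alpha}$, while $\int g_\rho\gamma^\alpha$ is exponentially small in $L$. We can therefore fix $L$ such that

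$$D_\alpha(g_{L^{-1/2}},\gamma)>\sup_{\rho\ge\epsilon}D_\alpha(g_\rho,\gamma).$$

Let $I_\delta$ be the centered interval of normal probability $\delta$. For small $\delta$, define

$$r_0(x,y)=\begin{cases}g(x)/\gamma(x),&y\in I_\delta,\\[2pt] \big(1-\delta g(x)/\gamma(x)\big)/(1-\delta),&y\notin I_\delta.\end{cases}$$

This is a bounded density ratio with standard normal marginals. Outside $I_\delta$ we have $r_t-1=O(\delta)$ uniformly. Thus, uniformly in $\rho$,

$$\mathcal R_\alpha(\mathbf a_\rho)=D_\alpha(g_\rho,\gamma)\int_{I_\delta}\gamma^\beta+O(\delta^2).$$

Since $\int_{I_\delta}\gamma^\beta\sim\gamma(0)^\alpha\delta$, every maximizer has $\rho<\epsilon$ when $\delta$ is small.

(ii) Let $u(x)=e^{-1/2}-\cos x$. Relative to independent standard normal sets, take the density ratio

$$1+\operatorname{sign}(y_2y_3)\,\big(\delta+\delta'u(x_1)\big),\qquad \delta=\epsilon/2,\quad 0<\delta'<\delta/4.$$

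Each set is marginally standard normal. If the first coordinate of $\mathbf a$ is $\pm\rho$, the index is a positive constant times $\int\bar\Phi(\delta+\delta'u_\rho)\mu$, where

$$\bar\Phi(z)=\Phi(1+z)+\Phi(1-z),\qquad u_\rho(x)=e^{-1/2}\big(1-e^{\rho^2/2}\cos\rho x\big).$$

We have $\bar\Phi'(\delta)>0$, $|u_\rho|\le\min\{2,\rho^2(1+x^2)\}$ and

$$\frac{\int u_\rho\,\mu}{\int\mu}=e^{-1/2}\big(1-e^{\alpha\rho^2/(2\beta)}\big)\le-\frac{e^{-1/2}\alpha}{2\beta}\,\rho^2.$$

By Taylor's formula, the index at $\rho$ minus the index at $0$ is at most $-c\,\delta'\rho^2+C\delta'^2\rho^4$, with $c,C>0$ independent of $\delta'$ and $\rho$. For small $\delta'$, this is negative for all $\rho\in(0,1]$.

(iii) Let $u(x)=1-\delta'\cos x$. Since $\int x\sin x\,\mu>0$, we can fix a small $\delta'>0$ such that

$$Q(u)=-\alpha\delta'\int x\sin x\,\mu+O(\delta'^2)<0.$$

Take the density ratio $1+\delta\operatorname{sign}(x_1y)\,u(x_2)$. Its marginals are standard normal, and $\mathcal S=\operatorname{span}(\mathbf e_1,\mathbf e_2)$. At the matrix with columns $\mathbf e_1$ and $e^{-t}\mathbf e_2+\sqrt{1-e^{-2t}}\,\mathbf e_3$, the index equals

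$$c\,\delta^2\int(P_tu)^2\mu+O(\delta^3)$$

for a constant $c>0$. By (3), for a fixed small $t>0$ and all small $\delta$, this exceeds its value at $t=0$. All orthonormal bases of $\mathcal S$ have the same index, so none of them is a maximizer. □
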